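# Opposite Metrics for Triplet Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for clustering users from queries of the form "*is a closer to b or to c?*" depend on how many triplets two Mahalanobis metrics answer differently, and also on how many they answer alike. We ask whether two metrics have to agree on anything. Known embedding results allow complete disagreement on a number of items linear in the dimension $d$. We construct two metrics on $\mathbb{R}^d$ that disagree on every triplet of $\lfloor d/6\rfloor^2$ items. We prove that the quadratic order is optimal whenever the centralities of the items under the two metrics are not negatively correlated. With no assumption on the items or the metrics, we prove that complete disagreement is limited to $O(d^{13/3})$ items. The smallest possible fraction of agreeing triplets on a large item set therefore decays polynomially in $d$. For Gaussian items, in contrast, any two nonzero metrics agree with probability at least one half.**

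***Index Terms*—metric learning, metric clustering, triplet comparisons, ordinal embedding**

## I. Introduction

Triplet comparisons are a standard way to elicit a person's notion of similarity, which is often modeled by a Mahalanobis metric [1]. Tatli and Vinayak [2] consider two groups of users with different metrics and recover the groups from the user-triplet matrix by convex optimization. They call a triplet *matched* if both metrics give it the same answer, and *mismatched* otherwise. Their recovery condition depends on the smaller of the two counts. Their outlier analysis similarly compares an outlier's answers both with a cluster's answers and with the negation of those answers.

The mismatched count is small when the metrics are close. It is less clear that the matched count can be small, because all metrics agree that an item is close to itself. This raises the following question. *On how many items can two metrics on $\mathbb{R}^d$ give opposite answers to every triplet?* Packing arguments suggest an exponential answer, since $\mathbb{R}^d$ holds exponentially many nearly equidistant points.

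The closest earlier work concerns a single metric. Every ordering of the distances among $n$ items can be realized in $\mathbb{R}^n$ (see Bilu and Linial [3]). Realizing an ordering and its reverse gives opposite metrics on a linear number of items. Counting arguments show that almost all orderings need dimension $\Omega(n)$ [3], and Chatziafratis and Indyk [4] prove a linear lower bound for triplets. The accuracy of low-dimensional embeddings on hard instances is studied in [5]. These bounds concern typical or worst-case answers, so they do not rule out a special set of answers that is easy to realize together with its negation. Tabaghi et al. [6] bound the size of a particular ordinal pattern through spherical cap packings, whose size is exponential in $d$. We are not aware of an earlier upper bound, or a superlinear construction, for opposite metrics.

**Our Contributions.** We show that the answer is superlinear but polynomial. (1) *Construction*: we give opposite metrics on $\lfloor d/6\rfloor^2$ items. (2) *Matching upper bound*: we prove an $O(d^2)$ bound unless the items that are central under one metric tend to be peripheral under the other. (3) *General upper bound*: we prove an unconditional $O(d^{13/3})$ bound, and deduce a polynomial lower bound on the matched fraction. We do not determine the exact exponent in the unconditional problem. (4) *Gaussian items*: we show that the expected matched fraction is at least $1/2$ in every dimension.

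Section II sets up the problem, Section III states the results, and Section IV proves them.

## II. Modeling Disagreement Between Two Metrics

### A. Problem Setting and Assumptions

Items $1,\dots,n$ have features $z_a\in\mathbb{R}^d$. The metrics are positive semidefinite matrices $\mathbf M_1,\mathbf M_2$ of ranks at most $p$ and $q$. We regard $x_a=\mathbf M_1^{1/2}z_a$ and $y_a=\mathbf M_2^{1/2}z_a$ as points of $\mathbb{R}^p$ and $\mathbb{R}^q$, and assume that neither configuration is a single point. Conversely, any two configurations arise in dimension $p+q$ from $z_a=(x_a,y_a)$ and two coordinate projections. Write
$$u_{ab}=\|x_a-x_b\|^2,\qquad v_{ab}=\|y_a-y_b\|^2 .$$
For a triplet $(a,b,c)$ with *anchor* $a$, put
$$\Delta u=u_{ab}-u_{ac},\qquad \Delta v=v_{ab}-v_{ac}.$$
As in [2], the first metric answers $1$ if $\Delta u>0$ and $-1$ otherwise, and likewise for the second.

Let $\mathcal T$ be the set of ordered triplets of distinct items, and $\mathcal T_m$ the set of matched ones. We call the metrics **opposite** if $\mathcal T_m=\emptyset$. A tie makes $(a,b,c)$ or $(a,c,b)$ matched, so the metrics are opposite exactly when
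$$\Delta u\,\Delta v<0\quad\text{for all distinct }a,b,c. \tag{1}$$
Let $N(d)$ be the largest number of items on which two metrics on $\mathbb{R}^d$ can be opposite. Since (1) is an open condition, requiring positive definite matrices does not change $N(d)$.

### B. Averaging Approach

Let $w$ be a probability vector on the items under which both configurations have positive variance. Draw $a,b,c$ independently from $w$, with repetitions allowed. Translation and scaling change no answer, so whenever $w$ is given we normalize
$$\mathbb E x_a=0,\quad \mathbb E y_a=0,\quad \mathbb E\|x_a\|^2=\mathbb E\|y_a\|^2=1. \tag{2}$$
We have $\Delta u=\|x_b\|^2-\|x_c\|^2-2\langle x_a,x_b-x_c\rangle$, and similarly for $\Delta v$. The mixed terms in the product have mean zero, so
$$\mathbb E[\Delta u\,\Delta v]=2\,\mathrm{Cov}(\|x_b\|^2,\|y_b\|^2)+8\,\|\mathbb E\,x_by_b^T\|_F^2. \tag{3}$$
The last term is the nonnegative quantity behind the RV coefficient [7].

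For opposite metrics, only triplets with $a\in\{b,c\}$ contribute positively to (3). We will show that they cannot offset the others when $w$ is spread over many items and the covariance term is not too negative.

### C. Key Quantities and Additional Notation

Under the normalization (2), we use the following quantities.

- The covariance of centralities: $\gamma(w)=\mathrm{Cov}(\|x_b\|^2,\|y_b\|^2)$. We write $\gamma_0$ for its value at uniform weights.
- The size of a typical comparison: $Z=\mathbb E|\Delta u\,\Delta v|$.
- The contrasts seen from anchor $a$: $\mu_a=\mathbb E_{b,c}|\Delta u|$ and $\nu_a=\mathbb E_{b,c}|\Delta v|$.

Since $\mathbb E_a u_{ab}=1+\|x_b\|^2$, an item with small $\|x_b\|$ is close on average to all the others. In high dimension such items tend to be *hubs* [8]. Thus $\gamma_0<0$ says that the two metrics disagree about which items are central. In bounds, $c_0,c_1,\dots$ and $C$ denote positive absolute constants, and $C$ may change from line to line.

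## III. Main Results

### A. Conditions for complete disagreement

**Theorem III.1 (Opposite metrics).** *For all $k,l\ge2$ there are opposite metrics on $kl$ items with $p=3k$ and $q=3l$. Under uniform weights, all the normalized norms $\|x_a\|,\|y_a\|$ can be made arbitrarily close to $1$, and hence $|\gamma_0|$ arbitrarily small. In particular,*
$$N(d)\ge\lfloor d/6\rfloor^2 .$$

The items form a grid. One metric ranks pairs of items by a kind of slope, and the other ranks them by its reciprocal. The next result shows that the product $pq$ is the right quantity. It is similar in spirit to Lovász's product inequality for a graph and its complement [9].

**Theorem III.2 (Condition for agreement).** *Suppose that $\gamma_0\ge-c_0/(pq)$.*

1) *If the metrics are opposite, then $n\le Cpq$.*
2) *If $\|x_a\|^2,\|y_a\|^2\le\kappa$ for all $a$, normalized under uniform weights, then*
$$\frac{|\mathcal T_m|}{|\mathcal T|}\ge\frac{c_1}{\kappa^2pq}-\frac2n .$$

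The hypothesis holds, for example, if under *one* of the metrics all items have the same mean squared distance to the others. The other metric is then arbitrary.

**Remark 1.** Both parts are optimal in $p$ and $q$ up to constants. For the first, use Theorem III.1. For the second, replace every item of that construction by the same large number of copies. A matched triplet must contain two copies of one item, so $|\mathcal T_m|/|\mathcal T|\le3/(kl)=27/(pq)$.

### B. Analysis for arbitrary item sets

Opposite metrics need not satisfy the hypothesis of Theorem III.2. Take $x_b=\sqrt b\,e_b$ and $y_b=\sqrt{n+1-b}\,e_b$ in $\mathbb{R}^n$. Then $u_{ab}=a+b$ and $v_{ab}=2n+2-a-b$ for $a\neq b$, so the metrics are opposite, while $\gamma_0\to-1/3$. The following theorem covers all such cases.

**Theorem III.3 (General bound).** *If the metrics are opposite, then $n\le C(p^2q^{4/3}+p^{4/3}q^3)$. Consequently,*
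$$\lfloor d/6\rfloor^2\le N(d)\le C\,d^{13/3}.$$

In terms of ordinal embedding, for *every* complete set of strict triplet answers on $n$ items, either those answers or their negations require Euclidean dimension $\Omega(n^{3/13})$. By Theorem III.1, dimension $3\lceil\sqrt n\rceil$ sometimes suffices for both.

**Proposition 1 (Minimum matched fraction).** *For any two metrics on $\mathbb{R}^d$ and any $n\ge2N(d)+2$ items,*
$$\frac{|\mathcal T_m|}{|\mathcal T|}\ge\frac1{8(N(d)+1)^2}\ge c_2\,d^{-26/3}.$$

**Remark 2.** At fixed noise and observation rates, the cluster size condition in [2, Prop. 1] scales with $|\mathcal T|/\tau_0$, where $\tau_0$ is the smaller of the matched and mismatched counts. For the full query set on many items, Proposition 1 shows that a shortage of matched triplets costs at most a polynomial factor in $d$. Remark 1 shows that it can cost order $d^2$.

No such shortage occurs in expectation for normally distributed items, which are used in the simulations of [2].

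**Proposition 2 (Gaussian items).** *Let $z_a,z_b,z_c$ be independent draws from a nondegenerate Gaussian distribution. Any two nonzero positive semidefinite matrices give $(a,b,c)$ the same answer with probability at least $1/2$.*

## IV. Proofs

### A. Proof of Theorem III.1 (Opposite Metrics)

Choose distinct unit vectors $\sigma_1,\dots,\sigma_k\in\mathbb{R}^2$ and distinct unit vectors $\tau_1,\dots,\tau_l\in\mathbb{R}^2$. Put
$$S_{ii'}=1-\langle\sigma_i,\sigma_{i'}\rangle,\qquad T_{jj'}=1-\langle\tau_j,\tau_{j'}\rangle .$$
We require that, for each $(i,j)$, the ratios $T_{jj'}/S_{ii'}$ with $i'\ne i$ and $j'\ne j$ be pairwise distinct.

Almost every choice has this property. A coincidence is an equation $T_{jj'}S_{ii''}=T_{jj''}S_{ii'}$, which is analytic in the angles. It is not an identity, because we can make only its left side vanish: take $\tau_{j'}=\tau_j$ if $j'\ne j''$, and $\sigma_{i''}=\sigma_i$ otherwise. The property also implies that the $S_{ii'}$ are distinct for fixed $i$, and the $T_{jj'}$ for fixed $j$.

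The items are the pairs $(i,j)$. For small $\epsilon>0$, let $\Gamma$ be the symmetric $3k\times3k$ matrix with $3\times3$ blocks
$$\Gamma_{ii}=\mathrm{diag}(1-\epsilon,\epsilon,\epsilon),\qquad \Gamma_{ii'}=\frac{\epsilon^2}{S_{ii'}}\,\mathrm{diag}(1+\epsilon S_{ii'}^2,-1,-1)\quad(i\ne i').$$
Its diagonal part is at least $\epsilon I$ and the rest is $O(\epsilon^2)$, so $\Gamma$ is positive definite. Define
$$x_{ij}=\Gamma^{1/2}\big(e_i\otimes(1,\tau_j)\big)\in\mathbb{R}^{3k}.$$
Define $y_{ij}\in\mathbb{R}^{3l}$ in the same way, exchanging $(i,\sigma,S)$ with $(j,\tau,T)$. All these vectors have unit length, so comparing distances amounts to comparing inner products. For two different items, with $S=S_{ii'}$ and $T=T_{jj'}$, the inner products are as follows.

| Case | $\langle x_{ij},x_{i'j'}\rangle$ | $\langle y_{ij},y_{i'j'}\rangle$ |
|---|---|---|
| $i'=i$ | $1-\epsilon T$ | $\epsilon^3T$ |
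| $i'\ne i,\ j'\ne j$ | $\epsilon^2\,T/S+\epsilon^3S$ | $\epsilon^2\,S/T+\epsilon^3T$ |
| $j'=j$ | $\epsilon^3S$ | $1-\epsilon S$ |

Fix the anchor $(i,j)$ and let $\epsilon$ be small. Going down the table, the first inner product strictly decreases and the second strictly increases. Within the three cases, items are ordered by the distinct values of $T$, $T/S$ and $S$ respectively, and the two inner products move in opposite directions. This proves (1).

As $\epsilon\to0$, the first Gram matrix tends to $\mathbf 1[i=i']$. Every squared distance to the centroid therefore tends to $1-1/k$. For $y$ the limit is $1-1/l$. This proves the claim about norms. Finally, take $k=l=\lfloor d/6\rfloor$. The bound on $N(d)$ is trivial for $d<12$. ∎

### B. Proof of Theorem III.2 (Agreement)

We work with general weights $w$, since they are needed later. The first lemma is a form of the Welch bound [10].

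**Lemma 1.** *For $g_a\in\mathbb{R}^q$ and $\lambda_a\ge0$,*
$$\sum_{a,b}\lambda_a\lambda_b|\langle g_a,g_b\rangle|\ge\frac1q\Big(\sum_a\lambda_a\|g_a\|\Big)^2.$$

*Proof:* Let $H=\sum\lambda_ag_ag_a^T/\|g_a\|$, omitting zero vectors. The left side is at least $\mathrm{tr}(H^2)\ge(\mathrm{tr}\,H)^2/q$. ∎

**Lemma 2.** *For any real functions $f,g$ on the items,*
$$\mathbb E\big[|f_b-f_c|\,|g_b-g_c|\big]\ge\tfrac18\,\mathbb E|f_b-f_c|\;\mathbb E|g_b-g_c| .$$

*Proof:* Since $|f_b-f_c|=\int|\mathbf 1[f_b>t]-\mathbf 1[f_c>t]|\,dt$, it suffices to treat indicator functions. Let $\pi_{st}=\mathbb P(f=s,g=t)$. Replacing $f$ or $g$ by its complement, assume $\pi_{00}\ge1/4$. The left side equals
$$2(\pi_{00}\pi_{11}+\pi_{01}\pi_{10})\ge\tfrac12(\pi_{11}+\pi_{01}\pi_{10}).$$
The product of the two expectations is at most $4(\pi_{11}+\pi_{10})(\pi_{11}+\pi_{01})\le4(\pi_{11}+\pi_{01}\pi_{10})$. ∎

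The next lemma shows that any large set of anchors sees some contrast. Its second bound is used in Section IV-C.

**Lemma 3.** *Let $G$ be a set of items of weight $1-\beta\ge1/4$, and let $\nu_G=\mathbb E[\nu_a\mid a\in G]$. Then*
$$\nu_G\ge\frac1{128q}\qquad\text{and}\qquad\mathbb E\big|\|y_b\|^2-\|y_c\|^2\big|\le9\nu_G+20\beta^2 .$$

*Proof:* Put $h=\mathbb E[y_a\mid a\in G]$, $g_b=y_b-h$ and $R=\mathbb E\|g_b\|^2=1+\|h\|^2\in[1,5]$. Then
$$\Delta v=\|g_b\|^2-\|g_c\|^2-2\langle g_a,g_b-g_c\rangle,$$
and $g$ has mean zero on $G$. Averaging over $a\in G$ and applying Jensen's inequality gives
$$\mathbb E\big|\|g_b\|^2-R\big|\le\mathbb E\big|\|g_b\|^2-\|g_c\|^2\big|\le\nu_G. \tag{4}$$
The triangle inequality now gives $\mathbb E[\,|\langle g_a,g_b-g_c\rangle|\mid a\in G]\le\nu_G$. Keep only the terms with $c\in G$ and apply Jensen's inequality in $c$. We obtain
$$\mathbb E\big[|\langle g_a,g_b\rangle|\,\mathbf 1_{a\in G}\big]\le\nu_G. \tag{5}$$

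For the first claim we may assume $\nu_G<1/16$. By (4) and Markov's inequality, the items with $\|g_b\|^2<1/2$ have weight below $1/8$. Hence $\mathbb E[\|g_a\|\mathbf 1_{a\in G}]\ge1/(8\sqrt2)$. Lemma 1 and (5) give $\nu_G\ge1/(128q)$.

For the second claim, note that $-h=\mathbb E[g_b\mathbf 1_{b\notin G}]$. Split according to whether $a\in G$, and use (5), Cauchy–Schwarz and (4):
$$\mathbb E|\langle g_a,h\rangle|\le\nu_G+\big(\mathbb E[\|g_b\|\mathbf 1_{b\notin G}]\big)^2\le\nu_G+\beta(5\beta+\nu_G).$$
Since $\|y_b\|^2=\|g_b\|^2+2\langle g_b,h\rangle+\|h\|^2$, the quantity to be bounded is at most $\nu_G+4\,\mathbb E|\langle g_a,h\rangle|\le9\nu_G+20\beta^2$. ∎

By Lemma 3, the anchors with $\nu_a<1/(128q)$ have weight below $1/4$. By symmetry, so do those with $\mu_a<1/(128p)$. Applying Lemma 2 at each anchor, we get
$$Z\ge\tfrac18\,\mathbb E[\mu_a\nu_a]\ge\frac{2^{-18}}{pq}. \tag{6}$$
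Moreover, (3) implies
$$\mathbb E(\Delta u\,\Delta v)_+=\tfrac12\big(Z+\mathbb E[\Delta u\,\Delta v]\big)\ge\tfrac12Z+\gamma(w). \tag{7}$$

**Lemma 4.** *If the metrics are opposite and $\gamma(w)\ge-Z/4$, then $\max_aw_a\ge c_3/(pq)$.*

*Proof:* Let $\omega=\max_aw_a$. By (1), the product $\Delta u\,\Delta v$ can be positive only if $a\in\{b,c\}$. So (7) gives
$$\frac Z4\le2\sum_{a,c}w_a^2w_c\,u_{ac}v_{ac}\le16\,\omega\,\big(\mathbb E[\|x_b\|^2\|y_b\|^2]+1\big), \tag{8}$$
where we used $u_{ac}\le2\|x_a\|^2+2\|x_c\|^2$ and the same bound for $v_{ac}$.

The set $A=\{a:\|x_a\|^2\le4,\ \|y_a\|^2\le4\}$ has weight at least $1/2$. For $a,c\in A$ and any $b$, we have $\|x_b\|^2\le2u_{ab}+8\le2|\Delta u|+40$, and likewise for $y$. Therefore
$$\mathbb E\big[(\|x_b\|^2-40)_+(\|y_b\|^2-40)_+\big]\le16Z .$$
Since $st\le(s-40)_+(t-40)_++40(s+t)$ for $s,t\ge0$, we get $\mathbb E[\|x_b\|^2\|y_b\|^2]\le16Z+80$. Then (8) yields $\omega\ge Z/(64(16Z+81))$. This bound is increasing in $Z$, so (6) completes the proof. ∎

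To prove the theorem, take uniform weights and $c_0=2^{-20}$. Then $\gamma_0\ge-Z/4$ by (6), and Lemma 4 gives part 1.

For part 2, we have $|\Delta u|,|\Delta v|\le4\kappa$, so (7) gives $\mathbb P(\Delta u\,\Delta v>0)\ge Z/(64\kappa^2)$. The event $a\in\{b,c\}$ has probability at most $2/n$. Every other triplet with a positive product belongs to $\mathcal T_m$. The claim follows from (6) and $|\mathcal T|\le n^3$. ∎

### C. Proofs for Arbitrary Item Sets

We look for weights that are spread over many items and lie on a thin spherical shell *around their own centroid*. We first show that such weights satisfy the hypothesis of Lemma 4.

**Lemma 5.** *There is $c_4\in(0,1/2)$ with the following property. If $\|x_b\|^2$ varies by at most $\eta=c_4/(pq^{1/3})$ on the support of $w$, then $|\gamma(w)|\le Z/4$.*

*Proof:* On the support, $\|x_b\|^2\ge1/2$. By Jensen's inequality in $c$,
$$\mu_a\ge2\,\mathbb E_b|\langle x_a,x_b\rangle|-\eta .$$
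Let $K=576$ and $G=\{a:\mu_a\ge K\eta\}$, and let $\beta$ be the weight of the complement of $G$. Lemma 1 gives
$$\frac{\beta^2}{2p}\le\mathbb E\big[|\langle x_a,x_b\rangle|\,\mathbf 1_{a,b\notin G}\big]\le\frac{\beta(K+1)\eta}2 .$$
Thus $\beta\le(K+1)\eta p$, which is at most $1/2$ for small $c_4$. The first inequality in (6) then gives $Z\ge K\eta\,\nu_G/16$. By Lemma 3,
$$|\gamma(w)|\le\frac\eta2\,\mathbb E\big|\|y_b\|^2-\|y_c\|^2\big|\le\frac92\eta\nu_G+10\eta\beta^2\le\frac Z8+\frac{10(K+1)^2c_4^3}{pq}.$$
By (6), the last term is at most $Z/8$ when $c_4$ is small enough. ∎

Pigeonholing the distances to a fixed point gives a thin shell, but its centroid may be far from that point. We therefore optimize over the center and the radius together. Call a configuration of diameter $D>0$ **dispersed** if no closed ball of radius $D/10$ contains more than half of its items.

**Lemma 6.** *Let $x_1,\dots,x_n$ be dispersed and let $0<\eta\le1$. There are weights $w_b\le800/(n\eta)$ such that, after $x$ is normalized as in (2), $\|x_b\|^2$ varies by at most $\eta$ on their support.*

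*Proof:* Scale so that $D^2=200$. Fix a nondecreasing $C^1$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'\le2$. For $m\in\mathbb{R}^p$ and $\rho\ge1$, define
$$\Psi(m,\rho)=\sum_b\chi\Big(\frac{\|x_b-m\|^2-\rho}{\eta}\Big)+\frac{n\rho}{400}.$$
We have $\Psi(x_1,200)=n/2$. The set $\{\Psi\le n/2\}$ is compact, because on it $\rho\le200$ and $m$ is within $\sqrt{201}$ of some item. At least half the items lie outside any ball of radius $\sqrt2$, so $\Psi(m,1)>n/2$ for every $m$. Hence $\Psi$ attains its minimum at a point with $\rho>1$.

Let $\lambda_b\in[0,2]$ be the value of $\chi'$ in the $b$-th term at this point. The derivatives in $\rho$ and $m$ vanish, so
$$\sum_b\lambda_b=\frac{n\eta}{400},\qquad\sum_b\lambda_b(x_b-m)=0 .$$
The weights $w_b=400\lambda_b/(n\eta)$ therefore have centroid $m$. They are supported where $\rho\le\|x_b-m\|^2\le\rho+\eta$. Their variance is at least $\rho>1$, so normalizing only makes the shell thinner. ∎

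Suppose now that the metrics are opposite and $x$ is dispersed. Take the weights of Lemma 6, with $\eta$ as in Lemma 5. If their support has at least three items, both variances are positive by (1), and Lemmas 4 and 5 give $\max_b w_b\ge c_3/(pq)$. Otherwise $\max_b w_b\ge1/2$. In both cases $n\le Cpq/\eta$. The same argument applies to $y$, so
$$n\le Cp^2q^{4/3}\ \text{ if $x$ is dispersed},\qquad n\le Cq^2p^{4/3}\ \text{ if $y$ is dispersed}. \tag{9}$$
Since (1) passes to subsets, these bounds also apply to every dispersed subset of the items.

*Proof of Theorem III.3:* We may assume $n\ge3$ and, by (9), that $x$ is not dispersed. We will find a large subset on which $y$ is dispersed.

Let $D$ be the diameter of $x$. Some ball of radius $D/10$ contains a set $U$ of more than $n/2$ items. Some item $o$ is at distance at least $D/2$ from the center of that ball. For distinct $a,b\in U$,
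$$\|x_a-x_b\|\le D/5<2D/5\le\|x_a-x_o\|.$$
Put $g_a=y_a-y_o$. By (1), for all distinct $a,b\in U$,
$$\|g_a-g_b\|>\|g_a\|,\qquad\text{that is,}\qquad2\langle g_a,g_b\rangle<\|g_b\|^2. \tag{10}$$
In particular, $g_b\neq0$ for $b\in U$.

Split $U$ into the classes $U_j=\{a\in U:2^j\le\|g_a\|<2^{j+1}\}$, $j\in\mathbb Z$, and suppose that $J$ of them are nonempty. Pick one $g_a$ from each nonempty class and let $\theta_j$ be its direction. By (10), $\langle\theta_j,\theta_{j'}\rangle\le2^{-|j-j'|}$. The positive entries of the Gram matrix of the $\theta_j$ thus sum to at most $3J$. The sum of all its entries is nonnegative, so their absolute values sum to at most $6J$. Lemma 1 gives $J^2/q\le6J$, and hence $J\le6q$.

Some class $U_j$ therefore has at least $n/(12q)$ items. By (10), its pairwise $y$-distances lie between $2^j$ and $2^{j+2}$. A ball whose radius is one tenth of its diameter contains at most one of its items. So either $|U_j|=1$ or $y$ is dispersed on $U_j$. By (9), $n\le12q\cdot Cq^2p^{4/3}$. Taking $p=q=d$ gives the bound on $N(d)$. ∎

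*Proof of Proposition 1:* Let $\alpha=|\mathcal T_m|/|\mathcal T|$ and $s=2N(d)+2$. By averaging, some set of $s$ items contains at most $\alpha s^3$ matched triplets. Deleting one item from each leaves a set on which the metrics are opposite. Thus $s-\alpha s^3\le N(d)$, and $\alpha\ge1/(2s^2)$. ∎

### D. Proof for Gaussian Items

Absorbing the covariance into the metrics, we may take standard Gaussian features. The vectors $\xi=(z_c-z_b)/\sqrt2$ and $\zeta=(2z_a-z_b-z_c)/\sqrt6$ are independent standard Gaussians, and
$$\Delta u=\sqrt{12}\,\xi^T\mathbf M_1\zeta,\qquad\Delta v=\sqrt{12}\,\xi^T\mathbf M_2\zeta .$$
Both are nonzero almost surely. For symmetric $Q$ we have $\mathbb E\cos(\xi^TQ\zeta)=\det(I+Q^2)^{-1/2}$. For $s,t>0$, put $P=s\mathbf M_1+t\mathbf M_2$ and $Q=s\mathbf M_1-t\mathbf M_2$. Then
$$2\,\mathbb E\big[\sin(s\,\xi^T\mathbf M_1\zeta)\sin(t\,\xi^T\mathbf M_2\zeta)\big]=\det(I+Q^2)^{-1/2}-\det(I+P^2)^{-1/2}. \tag{11}$$

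Since $-P\preceq Q\preceq P$, we can write $Q=P^{1/2}WP^{1/2}$ with $W$ symmetric and $\|W\|\le1$. Let a subscript $j$ denote the $j$-th exterior power. Then
$$\mathrm{tr}(Q_j^2)=\mathrm{tr}(W_jP_jW_jP_j)\le\|W_jP_j\|_F^2\le\mathrm{tr}(P_j^2).$$
Summing over $j$ gives $\det(I+Q^2)\le\det(I+P^2)$, so (11) is nonnegative.

The integrals $\frac2\pi\int_0^L\sin(sr)\,ds/s$ are uniformly bounded and tend to $\mathrm{sign}(r)$ as $L\to\infty$. Integrate (11) against $ds\,dt/(st)$ over $(0,L)^2$ and let $L\to\infty$. This gives $\mathbb E[\mathrm{sign}(\Delta u)\,\mathrm{sign}(\Delta v)]\ge0$, which proves Proposition 2. ∎

## V. Conclusions and Future Work

Two metrics on $\mathbb{R}^d$ can contradict each other on every triplet of quadratically many items, and never on more than polynomially many. The quadratic order is optimal when the metrics do not disagree about which items are central. In general our bounds leave the exponent between $2$ and $13/3$, and we conjecture that $N(d)=\Theta(d^2)$. Our construction uses very small differences between distances, so it would also be useful to know how the answer changes when comparisons must hold with a prescribed margin.

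## References

[1] B. Mason, L. Jain, and R. Nowak, "Learning low-dimensional metrics," *Advances in Neural Information Processing Systems*, vol. 30, 2017.

[2] G. Tatli and R. K. Vinayak, "Metric clustering from triplet comparisons," in *60th Annual Allerton Conference on Communication, Control, and Computing*, 2024.

[3] Y. Bilu and N. Linial, "Monotone maps, sphericity and bounded second eigenvalue," *Journal of Combinatorial Theory, Series B*, vol. 95, no. 2, pp. 283–299, 2005.

[4] V. Chatziafratis and P. Indyk, "Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors," arXiv:2312.13490, 2023.

[5] D. Arvanitakis, V. Chatziafratis, and Y. Luo, "Provable accuracy collapse in embedding-based representations under dimensionality mismatch," arXiv:2605.03346, 2026.

[6] P. Tabaghi, J. Peng, O. Milenkovic, and I. Dokmanić, "Geometry of similarity comparisons," arXiv:2006.09858, 2020.

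[7] P. Robert and Y. Escoufier, "A unifying tool for linear multivariate statistical methods: The RV-coefficient," *Journal of the Royal Statistical Society, Series C*, vol. 25, no. 3, pp. 257–265, 1976.

[8] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *Journal of Machine Learning Research*, vol. 11, pp. 2487–2531, 2010.

[9] L. Lovász, "On the Shannon capacity of a graph," *IEEE Transactions on Information Theory*, vol. 25, no. 1, pp. 1–7, 1979.

[10] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, vol. 20, no. 3, pp. 397–399, 1974.
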